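\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A First-Exit Proof of Safety for Output-Feedback Control with Finite-Range, Set-Valued Obstacle Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the safety theorem of Wu, Liu, Ding, Li, Chai, and Jiang for mobile robots with finite-range, set-valued obstacle measurements. The robot is a controllable and observable linear system with a position-like output, is minimum phase and right invertible, and has a decoupling matrix of full row rank. The obstacles are convex and separated, and the velocity command is bounded and Lipschitz. The theorem states that a quadratic program followed by a sufficiently fast observer-based velocity loop keeps the robot at a prescribed distance from the obstacles, provided that it starts far enough from them. The original proof rests on a convolution-based small-gain theorem. We replace it with one first-exit argument, using the observation that the velocity reference does not depend on the position while the obstacles are far away. The controller, the hypotheses, and the bound on the tuning parameter are unchanged, and the initial clearance is given by an explicit formula. The same argument proves the robust version of the theorem, for slowly moving obstacles and small disturbances and measurement errors. All supporting properties of the controller are proved here.
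\end{abstract}

\begin{IEEEkeywords}
Safety-critical control, set-valued feedback, output feedback, first-exit argument.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{mobile} robot that detects obstacles with a range scanner is often controlled in two layers. A quadratic program (QP) turns a velocity command into a safe velocity reference, as in the method of control barrier functions \cite{Ames}. An inner loop then tracks this reference, using estimates of the states that are not measured. Since the inner loop lags, a safe reference does not by itself make the robot safe.

The difficulty is a circular dependence. The tracking error is driven by the variation of the reference, the reference varies with the position, and the position is driven by the tracking error. Wu, Liu, Ding, Li, Chai, and Jiang \cite{Source} designed a controller for this problem and proved that it is safe. They bound the loss of clearance and the tracking error by two coupled convolution inequalities. They solve these with an exponentially weighted matrix small-gain lemma, in the tradition of \cite{JTP,Survey}, and insert the result into a distance estimate that holds at all ranges. We know of no other proof of their theorem.

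Several ingredients of that controller have an earlier history. Constraints built on a positive basis \cite{Davis} were used to obtain Lipschitz controllers in \cite{WuQP,WuReshape}, and the regularization of range data is studied in \cite{WuBody}. In \cite{Source,WuReshape}, Lipschitz continuity of the QP is derived from Hager's theorem \cite{Hager}, which requires independent binding constraints. For a constant constraint matrix, it is also known to hold without independence \cite{Yen}.

Safety of layered controllers has been studied in other settings as well. Molnar {\it et al.} \cite{Molnar} offset an exponentially decaying tracking error by an initial clearance. Di Gregorio, Carnevale, and Notarstefano \cite{DiGregorio} construct a composite barrier function for a differentiable controller on a compact safe set, under sufficient timescale separation. In the present problem the controller is only Lipschitz, the safe set may be unbounded, and a specific bound on the tuning parameter has to be reached.

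In this paper, we prove Theorems 1 and 2 of \cite{Source} under their original hypotheses, which are recalled in Sections \ref{sec:problem}--\ref{sec:robust}. The proof is simplified in two ways.
\begin{itemize}
\item {\it A first-exit argument in place of small-gain synthesis.} Far from the obstacles the reference ignores the position, so the circular dependence is absent. A robot that starts far enough away therefore loses its initial transient before the dependence begins. After that, a tracking error below a fixed threshold keeps itself below that threshold, and this prevents a collision. The tuning condition of \cite{Source} is exactly the inequality needed for this step. No small-gain lemma, weighted norm, or integrated distance estimate is used.
\item {\it Direct proofs of the controller properties.} One algebraic identity gives both the existence of the inner-loop gains and the tracking estimate. It replaces the left-null-vector construction and the companion-form computation of \cite{Source}. Lipschitz continuity of the QP follows from its piecewise linearity, with no constraint qualification.
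\end{itemize}

The controller and the two safety theorems are due to \cite{Source}. We also take from that paper the arguments for Proposition \ref{prop:qp}(a),(c), formulas \eqref{eq:rhos} and \eqref{eq:rL}, the kernel in the tracking estimate, and the outline of Proposition \ref{prop:noise}. The decoupling feedback goes back to \cite{Falb}, and the active-set argument is standard in multiparametric programming \cite{Bemporad}. First-exit arguments with a boundary test are classical \cite{Blanchini}, as is waiting for a fast transient to decay \cite[Ch.~11]{Khalil}. What we add is Proposition \ref{prop:qp}(d) and the exit condition \eqref{eq:exit}, which together make these elementary tools sufficient.

{\em Notations:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $[s]^+=\max\{s,0\}$, $\co$ for the convex hull, and $X^\dagger$ for the Moore--Penrose inverse. The $i$-th row of $X$ is $[X]_{i,:}$, and inequalities between vectors are componentwise. The essential supremum of $|u|$ over $[0,t]$ is $\|u\|_t$. A matrix with rows $a_1^T,\ldots,a_m^T\in\R^{1\times n}$, $m>n$, is a {\em normalized independent positive-spanning matrix} with coefficient $c_A\in(0,1)$ if
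\begin{itemize}
\item[(i)] $|a_j|=1$ for all $j$;
\item[(ii)] any $n$ of the $a_j$ are linearly independent;
\item[(iii)] for each unit vector $l$, at least $n$ of the $a_j$ satisfy $a_j^Tl\ge c_A$, and $l$ is a nonnegative combination of these.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{Source}.

{\em Obstacles:} The obstacles are sets $\cO_1,\ldots,\cO_{n_o}\subset\R^{n_y}$ with union $\cO$. Let $d_i(y)$ be the distance from $y$ to $\cO_i$, and let $d(y)=\min_i d_i(y)$.

{\em Mobile robot model:} The state $x\in\R^{n_x}$, input $u\in\R^{n_u}$, and position $y\in\R^{n_y}$ obey
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx. \label{eq:plant}
\end{equation}

{\em Control objective:} Given $D>0$, the solution should exist and satisfy $d(y(t))\ge D$ for all $t\ge0$. Subject to this, $\dot y$ should follow a command $v_c$.

{\em Control system setup:} The controller has access to $y$, to $v_c$, and to the scan
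\begin{subequations}\label{eq:scan}
\begin{align}
\cM(y)&=\{[l;r(y,l)]:|l|=1\},\\
r(y,l)&=\min\bigl(\{s\ge0:y+sl\in\cO\}\cup\{D_B\}\bigr),
\end{align}
\end{subequations}
where $D_B>D$ is the sensing range.

\begin{assumption}\label{as:obs}
Each $\cO_i$ is nonempty, closed, and convex. Points of different obstacles are at least $D_o$ apart, where $D_o>2D$.
\end{assumption}

\begin{assumption}\label{as:plant}
System \eqref{eq:plant} is controllable and observable, $\rank C=n_y$, and $AC^T=0$.
\end{assumption}

\begin{assumption}\label{as:cmd}
The command $v_c$ is Lipschitz, with $|v_c|\le\bar v_c$ and $|\dot v_c|\le\bar v_c^d$ almost everywhere, for constants $\bar v_c,\bar v_c^d\ge0$.
\end{assumption}

For $y\notin\cO_i$, let $p_i(y)$ be the point of $\cO_i$ nearest to $y$, and let $n_i(y)=(y-p_i(y))/d_i(y)$ be the outward unit normal.

\section{Safety-Critical Controller Analysis}\label{sec:main}

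We recall the two layers of the controller, state what is needed from each, and then prove safety.

\subsection{Space Decomposition}

Let the columns of $N$ be an orthonormal basis of $\ker C$, and put $\eta=N^Tx$. Since $I=C^\dagger C+NN^T$ and $AC^T=0$, we have $A=ANN^T$. Hence \eqref{eq:plant} becomes
\begin{equation}
\dot y=v,\qquad \dot\eta=A_\eta\eta+B_\eta u,\qquad v=C_\eta\eta+D_\eta u, \label{eq:cascade}
\end{equation}
with $A_\eta=N^TAN$, $B_\eta=N^TB$, $C_\eta=CAN$, and $D_\eta=CB$.

\subsection{Safety-Critical Control in the $y$-Space}

Fix $k_\alpha,k_L>0$ and $D<D_s\le\min\{D_o/2,D_B\}$. Let $A_L\in\R^{n_L\times n_y}$ be a normalized independent positive-spanning matrix with rows $a_j^T$ and coefficient $c_A$. For a scan $\cF$, let $\underline r(\cF)$ be its smallest range, and let $\underline l(\cF)$ be the point of least norm in $\co\{l:[l;\underline r(\cF)]\in\cF\}$. Define
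\begin{subequations}\label{eq:qp}
\begin{align}
\rho_s(\cF)&=-k_\alpha[D_s-\underline r(\cF)]^+\,\underline l(\cF),\\
r_L(\cF,l)&=\inf_{[l';r]\in\cF}\bigl(r+k_L[c_A-l^Tl']^+\bigr),\\
[b_L(\cF)]_j&=\bigl[k_\alpha(r_L(\cF,a_j)-D_s)-a_j^T\rho_s(\cF)\bigr]^+,\\
\rho(\cF,v_c)&=\argmin_{\nu:\,A_L(\nu-\rho_s(\cF))\le b_L(\cF)}|\nu-v_c|^2.
\end{align}
\end{subequations}
The point $\rho_s(\cF)$ is feasible, so the minimizer exists and is unique. The velocity reference is $v_*=\rho(\cM(y),v_c)$, and the tracking error is $\tilde v=v-v_*$. Put
\begin{equation}
V_s=k_\alpha(D_s-D),\qquad R=D_s+\bar v_c/k_\alpha. \label{eq:VR}
\end{equation}

\begin{proposition}\label{prop:qp}
A matrix $A_L$ as above exists in every dimension. For any choice of the parameters, under Assumption \ref{as:obs}, the reference $v_*=\rho(\cM(y),v_c)$ has the following properties for $y\notin\cO$.
\begin{itemize}
\item[(a)] {\it Boundedness:} $|v_*|\le|v_c|+k_\alpha[D_s-d(y)]^+$.
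\item[(b)] {\it Lipschitz continuity:} For each $\varepsilon>0$, $v_*$ is Lipschitz in $(y,v_c)$ on $\{d(y)\ge\varepsilon\}$, with a constant that depends only on $\varepsilon$, $n_o$, and the parameters.
\item[(c)] {\it Retreat from near obstacles:} If $d_i(y)<D_s$, then $n_i(y)^Tv_*\ge k_\alpha(D_s-d_i(y))$.
\item[(d)] {\it Independence of far obstacles:} If $d(y)\ge R$ and $|v_c|\le\bar v_c$, then $v_*$ is a function of $v_c$ alone. This function does not depend on the obstacles.
\end{itemize}
\end{proposition}

See Appendix A for the proof. From now on, $L_\rho>0$ is any constant such that
\begin{multline}
|\rho(\cM(y),v_c)-\rho(\cM(y'),v_c')|\\
\le L_\rho(|y-y'|+|v_c-v_c'|) \label{eq:Lrho}
\end{multline}
whenever $d(y),d(y')\ge D$ and $|v_c|,|v_c'|\le\bar v_c$.

\subsection{Output-Feedback Velocity Regulation in the $\eta$-Space}

Let $\sigma_i$ be the least $k\ge0$ with $[C]_{i,:}A^kB\ne0$, which exists by Assumption \ref{as:plant}. Given $\gamma>0$, put $\bar\sigma=\max\{1,\sigma_1,\ldots,\sigma_{n_y}\}$, $\lambda=\bar\sigma/\gamma$, and
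\begin{equation*}
[E_\eta]_{i,:}=[C]_{i,:}A^{\sigma_i}B,\quad [F_\eta]_{i,:}=[C_\eta]_{i,:}(A_\eta+\lambda I)^{\sigma_i}.
\end{equation*}
As in \cite{Source}, the robot is required to satisfy
\begin{subequations}\label{eq:rank}
\begin{gather}
\rank\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}=n_x+n_y\quad\text{for }\operatorname{Re}s\ge0,\label{eq:rank1}\\
\rank E_\eta=n_y.
\end{gather}
\end{subequations}
The inner loop is
\begin{subequations}\label{eq:inner}
\begin{align}
\dot z&=(A_\eta-LC_\eta)(z+Ly)+(B_\eta-LD_\eta)u,\\
u&=K(z+Ly)+Tv_*,
\end{align}
\end{subequations}
where $L$ and a free matrix $K_0$ are chosen so that
\begin{subequations}\label{eq:gains}
\begin{gather}
K=-E_\eta^\dagger F_\eta+(I-E_\eta^\dagger E_\eta)K_0,\quad T=E_\eta^\dagger\diag(\lambda^{\sigma_i}),\\
A_\eta+B_\eta K\ \text{ and }\ A_\eta-LC_\eta\ \text{ are Hurwitz}.
\end{gather}
\end{subequations}
With the observer error $\tilde\eta=\eta-z-Ly$, equations \eqref{eq:cascade} and \eqref{eq:inner} give a stable linear system with input $v_*$:
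\begin{subequations}\label{eq:lti}
\begin{align}
\dot\eta&=(A_\eta+B_\eta K)\eta-B_\eta K\tilde\eta+B_\eta Tv_*,\\
\dot{\tilde\eta}&=(A_\eta-LC_\eta)\tilde\eta,\\
\tilde v&=C_\eta\eta+D_\eta(K\eta-K\tilde\eta+Tv_*)-v_*.\label{eq:ltiout}
\end{align}
\end{subequations}

\begin{proposition}\label{prop:track}
Under Assumption \ref{as:plant} and \eqref{eq:rank}, gains satisfying \eqref{eq:gains} exist for every $\gamma>0$. For any such gains there are $c_1,c_2>0$ such that, whenever $v_*$ is Lipschitz on $[0,t]$,
\begin{multline}
|\tilde v(t)|\le c_1e^{-c_2t}\bigl(|\eta(0)|+|\tilde\eta(0)|+|v_*(0)|\bigr)\\
+\gamma\|\dot v_*\|_t. \label{eq:track}
\end{multline}
\end{proposition}

See Appendix B for the proof.

\subsection{First-Exit Argument for Closed-Loop Safety}

The parameter conditions of \cite{Source} are the following.
\begin{itemize}
\item[(a)] $D_s$, $k_\alpha$, $k_L$, and $A_L$ are as stated before \eqref{eq:qp}.
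\item[(b)] $L$, $K$, and $T$ satisfy \eqref{eq:gains}.
\item[(c)] $0<\gamma<V_s/\Lambda$, where $\Lambda=L_\rho(\bar v_c+\bar v_c^d+2V_s)$.
\end{itemize}
Condition (c) says that $\mu=V_s-\gamma\Lambda$ is positive. Given $c_0>0$, put
\begin{subequations}\label{eq:cD}
\begin{gather}
\beta=c_1(c_0+\bar v_c),\qquad t_0=c_2^{-1}\ln(1+2\beta/\mu),\\
c_D=\bar v_c/k_\alpha+\beta/c_2+(\bar v_c+2V_s)t_0.
\end{gather}
\end{subequations}
The time $t_0$ is chosen so that $\beta e^{-c_2t_0}<\mu/2$.

The next theorem contains \cite[Theorem 1]{Source}, which asserts the existence of some such parameters and some $c_0,c_D>0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:obs}--\ref{as:cmd} and \eqref{eq:rank} hold, and consider the robot \eqref{eq:plant} with the scan \eqref{eq:scan} and the controller \eqref{eq:qp}, \eqref{eq:inner}. Parameters satisfying conditions (a)--(c) exist. For any such parameters and any $c_0>0$, with $c_D$ given by \eqref{eq:cD}, suppose that
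\begin{subequations}\label{eq:init}
\begin{gather}
d(Cx(0))\ge D_s+c_D,\label{eq:inity}\\
|N^Tx(0)|+|N^Tx(0)-z(0)-LCx(0)|\le c_0.\label{eq:initx}
\end{gather}
\end{subequations}
Then the closed-loop solution is unique, is defined for all $t\ge0$, and satisfies $d(y(t))>D$ for all $t\ge0$.
\end{theorem}

\begin{IEEEproof}
Proposition \ref{prop:qp} provides parameters satisfying (a) and a constant $L_\rho$, which does not involve $\gamma$. Choose $\gamma$ by (c), and then the gains by Proposition \ref{prop:track}.

By Proposition \ref{prop:qp}(b), the closed loop has a unique continuously differentiable maximal solution in the region $d(y)>0$. While $d(y)\ge D$, Proposition \ref{prop:qp}(a) gives
\begin{equation}
|v_*|\le\bar v_c+V_s, \label{eq:vbound}
\end{equation}
and a linear system with a bounded input cannot escape in finite time. It therefore suffices to show that there is no time at which
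\begin{equation}
d(y)\le D,\quad\text{or}\quad\bigl(d(y)\le R\ \text{ and }\ |\tilde v|\ge V_s\bigr). \label{eq:exit}
\end{equation}
Such times form a closed set, which excludes $0$ because $d(y(0))>R>D$. Suppose that there is a first one, $t_1>0$.

{\it 1) The reference varies slowly before $t_1$.}
The signal $v_*$ is Lipschitz on $[0,t_1]$. At a time $t<t_1$ with $d(y)\le R$, we have $|\tilde v|<V_s$ and hence $|\dot y|\le\bar v_c+2V_s$, so \eqref{eq:Lrho} gives $|\dot v_*|\le\Lambda$. At a time with $d(y)>R$, the reference is locally independent of $y$ by Proposition \ref{prop:qp}(d), so $|\dot v_*|\le L_\rho\bar v_c^d\le\Lambda$. Both bounds hold wherever the derivative exists. Since $|v_*(0)|\le\bar v_c$, it follows from \eqref{eq:track} and \eqref{eq:initx} that
\begin{equation}
|\tilde v(t)|\le\beta e^{-c_2t}+\gamma\Lambda,\qquad 0\le t\le t_1. \label{eq:err}
\end{equation}

{\it 2) The transient has decayed by $t_1$.}
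By \eqref{eq:vbound} and \eqref{eq:err}, the speed on $[0,t_1]$ is at most $\bar v_c+2V_s+\beta e^{-c_2t}$. Either alternative in \eqref{eq:exit} implies $d(y(t_1))\le R$. Hence
\begin{equation*}
D_s+c_D-R\le|y(t_1)-y(0)|\le\beta/c_2+(\bar v_c+2V_s)t_1.
\end{equation*}
By \eqref{eq:cD}, this means $t_1\ge t_0$. Thus $|\tilde v(t_1)|<\mu/2+\gamma\Lambda<V_s$, which rules out the second alternative in \eqref{eq:exit}.

{\it 3) The robot is moving outward at $t_1$.}
It remains that $d_i(y(t_1))=D$ for some $i$. Put $q(t)=y(t)-p_i(y(t_1))$. Then $|q(t)|>D=|q(t_1)|$ for $t<t_1$. On the other hand,
\begin{equation}
\frac{\mathrm d}{\mathrm dt}|q|\ge\frac{q^Tv_*}{|q|}-|\tilde v|. \label{eq:out}
\end{equation}
The right-hand side is continuous, and by Proposition \ref{prop:qp}(c) its value at $t_1$ is at least $V_s-|\tilde v(t_1)|>0$. So $|q|$ is increasing just before $t_1$, a contradiction.
\end{IEEEproof}

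\begin{remark}
For fixed parameters, the clearance \eqref{eq:cD} is $O(c_0)$ as $c_0\to\infty$, while the margin $D_s-D$ does not depend on $c_0$. If $\beta<\mu$, one may take $c_D=0$. Indeed, $|\tilde v(0)|\le\beta<V_s$ then shows that \eqref{eq:exit} fails at $t=0$, and \eqref{eq:err} gives $|\tilde v(t_1)|<V_s$ without Step 2. This recovers the small-data remark that follows \cite[Theorem 1]{Source}.
\end{remark}

\section{Robustness to Moving Obstacles, Disturbances, and Measurement Errors}\label{sec:robust}

We now turn to the perturbed setting of \cite{Source}.

{\em Moving obstacles:} At time $t$, obstacle $i$ occupies $\cO_i+\delta_{o,i}(t)$. Let $d_i(y,t)$, $d(y,t)$, $r_a(y,l,t)$, and $\cM_a(y,t)$ be the distances, ranges, and scan of Section \ref{sec:problem} for these sets.

{\em Mobile robot model:} The dynamics are $\dot x=Ax+Bu+\delta_x$, and $y+\delta_y$ replaces $y$ in \eqref{eq:inner}.

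{\em Control system setup:} The QP receives the scan $\cM_m(y,t)$ with ranges
\begin{equation*}
r_m(y,l,t)=\min\{[r_a(y,l,t)+\delta_m(l,t)]^+,D_B\}.
\end{equation*}

\begin{assumption}\label{as:move}
The translated obstacles satisfy Assumption \ref{as:obs} at every time, and each $\delta_{o,i}$ is $\bar\delta_o^d$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:dist}
The signals $\delta_x$ and $\delta_y$ are measurable, and $\delta_m$ is Borel measurable and lower semicontinuous in $l$ on the unit sphere. They are bounded by $\bar\delta_x$, $\bar\delta_y$, and $\bar\delta_m$, respectively.
\end{assumption}

Write $\rho_a=\rho(\cM_a(y,t),v_c)$ and $\rho_m=\rho(\cM_m(y,t),v_c)$. Proposition \ref{prop:qp} applies to $\rho_a$ at each fixed $t$. In condition (c), $L_\rho$ is now any constant for which \eqref{eq:Lrho} holds for $\rho_a$ at every fixed $t$. By Proposition \ref{prop:qp}(b), one constant serves for all motions of the obstacles.

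\begin{proposition}\label{prop:noise}
Under Assumptions \ref{as:cmd}--\ref{as:dist}, there are constants $L_o$ and $L_m$, depending only on $D$, $n_o$, and the parameters in \eqref{eq:qp}, such that on the region $d(y,t)>D/2$:
\begin{itemize}
\item[(a)] $\rho_a$ is $L_o\bar\delta_o^d$-Lipschitz in $t$ for fixed $(y,v_c)$;
\item[(b)] $|\rho_m-\rho_a|\le L_m(\bar\delta_m+\bar\delta_m^{1/2})$;
\item[(c)] $\rho(\cM_m(Cx,t),v_c(t))$ is Lebesgue measurable in $(t,x)$.
\end{itemize}
\end{proposition}

See Appendix C for the proof. Since $\rho_m$ may be discontinuous, solutions are taken in the sense of Filippov. The next theorem contains \cite[Theorem 2]{Source}.

\begin{theorem}\label{thm:robust}
Let Assumptions \ref{as:plant}--\ref{as:dist} and \eqref{eq:rank} hold. Parameters satisfying conditions (a)--(c) exist, and for any such parameters there is $\delta^*>0$ with the following property. Suppose that $\bar\delta_x,\bar\delta_y,\bar\delta_m,\bar\delta_o^d\le\delta^*$. Let $c_0>0$, let $c_D$ be given by \eqref{eq:cD}, and suppose that $d(y(0),0)\ge D_s+c_D$ and \eqref{eq:initx} holds. Then the perturbed closed loop has a solution, and every maximal solution is defined and satisfies $d(y(t),t)>D$ for all $t\ge0$.
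\end{theorem}

\begin{IEEEproof}
The parameters are chosen as before.

{\it 1) Reduction to a bounded additive input.}
Let $f_n(t,x,z)$ be the closed-loop vector field for $\delta_x=0$, $\delta_y=0$, and $\delta_m=0$. It is locally Lipschitz on the region $d(Cx,t)>D/2$. The actual field differs from $f_n$ by a linear function of $\delta_x$, $\delta_y$, and $\rho_m-\rho_a$. By Proposition \ref{prop:noise}, this difference is measurable and is bounded by a constant $\bar\delta$ that tends to $0$ with $\delta^*$.

A measurable, locally bounded field has a Filippov solution through each initial point, and each solution continues until it leaves every compact subset of the region \cite[\S7]{Filippov}. Since $f_n$ is continuous, each solution satisfies
\begin{equation*}
[\dot x;\dot z]=f_n(t,x,z)+[w_x;w_z],\qquad |[w_x;w_z]|\le\bar\delta
\end{equation*}
almost everywhere. As before, it cannot escape in finite time while $d(y,t)\ge D$.

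Along such a solution, let $v_r=\rho_a$ and $\tilde\eta=\eta-z-Ly$. Let $\tilde v_r$ be given by \eqref{eq:ltiout} with $v_r$ in place of $v_*$. Then $\dot y=v_r+\tilde v_r+Cw_x$, and $(\eta,\tilde\eta)$ obeys the stable system \eqref{eq:lti} with input $v_r$ and an extra input linear in $[w_x;w_z]$. Hence \eqref{eq:track} holds for $v_r$ and $\tilde v_r$ with an extra term $c_3\bar\delta$, where $c_3$ depends only on the robot and the gains. The continuous function $\theta=|\tilde v_r|+|C|\bar\delta+\bar\delta_o^d$ satisfies
\begin{equation}
|\dot y-v_r|+|\dot\delta_{o,i}|\le\theta \label{eq:theta}
\end{equation}
almost everywhere, for each $i$. Choose $\delta^*$ so small that
\begin{equation}
(c_3+|C|)\bar\delta+(1+\gamma L_o)\bar\delta_o^d\le\mu/2. \label{eq:small}
\end{equation}

{\it 2) The first-exit argument.}
Suppose that $t_1>0$ is the first time at which \eqref{eq:exit} holds with $d(y,t)$ and $\theta$ in place of $d(y)$ and $|\tilde v|$. Before $t_1$, \eqref{eq:vbound} holds for $v_r$. Where $d\le R$, \eqref{eq:theta} gives $|\dot y|\le\bar v_c+2V_s$, so $|\dot v_r|\le\Lambda+L_o\bar\delta_o^d$ by \eqref{eq:Lrho} and Proposition \ref{prop:noise}(a). Where $d>R$, Proposition \ref{prop:qp}(d) gives $|\dot v_r|\le\Lambda$. With \eqref{eq:small}, the tracking estimate yields
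\begin{equation*}
\theta(t)\le\beta e^{-c_2t}+V_s-\mu/2,\qquad 0\le t\le t_1.
\end{equation*}
By \eqref{eq:theta}, the speed relative to each obstacle is at most $\bar v_c+2V_s+\beta e^{-c_2t}$. As in Step 2 of Theorem \ref{thm:main}, this forces $t_1\ge t_0$, and so $\theta(t_1)<V_s$.

Thus $d_i(y(t_1),t_1)=D$ for some $i$. Let $p+\delta_{o,i}(t_1)$, with $p\in\cO_i$, be the nearest point of that obstacle, and put $q=y-\delta_{o,i}-p$. By \eqref{eq:theta}, inequality \eqref{eq:out} holds almost everywhere with $v_r$ and $\theta$ in place of $v_*$ and $|\tilde v|$. Its right-hand side is continuous and positive at $t_1$. This contradicts $|q(t)|>|q(t_1)|$ for $t<t_1$.
\end{IEEEproof}

\section{Conclusions}

We have proved the nominal and robust safety theorems of \cite{Source} under their original hypotheses. The proof needs four facts about the velocity reference: it is bounded, it is Lipschitz, it retreats from near obstacles, and it ignores far ones. Together with one estimate for the linear inner loop, these facts exclude a first exit time. The argument also gives an explicit initial clearance, which remains valid under sufficiently small perturbations.

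\appendix[Proofs of the Propositions]

\subsection{Proof of Proposition \ref{prop:qp}}

{\it Existence of $A_L$.}
This is known \cite{WuQP,WuReshape}; we include a proof with $c_A=1/2$. For $n_y=1$, take $A_L=[1;-1]$. For $n_y\ge2$, take a $1/10$-net of the unit sphere with more than $n_y$ points. Move its points along the sphere one at a time, each by less than $1/10$, off the subspaces spanned by fewer than $n_y$ earlier points. The result is a $1/5$-net $\{a_j\}$ satisfying (i) and (ii).

Suppose that a unit vector $l$ is not interior to the cone generated by $\{a_j:a_j^Tl\ge1/2\}$. Then some unit vector $p$ has $p^Tl\ge0$ and $p^Ta_j\le0$ for all these generators. The vector $(l+p)/|l+p|$ has inner product at least $1/\sqrt2$ with both $l$ and $p$. A net point within $1/5$ of it has inner product above $1/2$ with both, a contradiction. So $l$ is interior to the cone, and (iii) follows.

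{\it Two formulas.}
Since $d_i+d_j\ge D_o\ge2D_s$ for $i\ne j$, at most one $d_i(y)$ is below $D_s$. If there is one, then $\underline r=d_i(y)$ and $\underline l=-n_i(y)$, because $D_s\le D_B$. Otherwise $\underline r\ge D_s$. Hence
\begin{equation}
\rho_s(\cM(y))=k_\alpha\sum_i[D_s-d_i(y)]^+n_i(y). \label{eq:rhos}
\end{equation}
Substituting \eqref{eq:scan} into the definition of $r_L$ and merging the two infima gives, for a unit vector $l$,
\begin{multline}
r_L(\cM(y),l)=\min\Bigl\{D_B,\\
\inf_{o\in\cO}\Bigl(|o-y|+k_L\Bigl[c_A-\frac{l^T(o-y)}{|o-y|}\Bigr]^+\Bigr)\Bigr\}. \label{eq:rL}
\end{multline}

{\it (a) Boundedness.}
Projection onto the feasible set is nonexpansive, and it sends $0$ to a point of norm at most $|\rho_s|$. So $|v_*|\le|v_c|+|\rho_s|$, and \eqref{eq:rhos} applies.

{\it (b) Lipschitz continuity.}
The map $q\mapsto q/|q|$ is $2/\varepsilon$-Lipschitz on $\{|q|\ge\varepsilon\}$, and $p_i$ and $d_i$ are $1$-Lipschitz. Thus, on $\{d\ge\varepsilon\}$, each term of \eqref{eq:rhos} is a product of bounded Lipschitz functions, and \eqref{eq:rL} is an infimum of uniformly Lipschitz functions. Therefore $\rho_s$ and $b_L$ are Lipschitz in $y$.

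For $b\ge0$, let $\pi(w,b)$ be the projection of $w$ onto $\{\nu:A_L\nu\le b\}$. Since
\begin{equation}
\rho=\rho_s+\pi(v_c-\rho_s,b_L), \label{eq:pi}
\end{equation}
it remains to show that $\pi$ is Lipschitz. For a set $J$ of row indices, let $A_J$ and $b_J$ be the corresponding parts of $A_L$ and $b$. Define the linear map $\pi_J(w,b)=w-A_J^\dagger(A_Jw-b_J)$, with $\pi_\emptyset(w,b)=w$. Let $P_J$ be the set of $(w,b)$, $b\ge0$, for which $\nu=\pi_J(w,b)$ satisfies
\begin{equation*}
A_L\nu\le b,\quad A_J\nu=b_J,\quad w-\nu\in\operatorname{cone}\{a_j:j\in J\}.
\end{equation*}
These are the optimality conditions for the projection, so $\pi=\pi_J$ on $P_J$. Conversely, since the constraints are linear, they hold for $\nu=\pi(w,b)$ when $J$ is its active set. They then give $w-\nu=A_J^\dagger A_J(w-\nu)$, that is, $\nu=\pi_J(w,b)$. The finitely many closed convex sets $P_J$ thus cover the convex domain of $\pi$. Any segment in this domain splits into finitely many pieces, each inside one $P_J$. So $\pi$ is Lipschitz with constant $\max_J|\pi_J|$.

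{\it (c) Retreat from near obstacles.}
Write $n=n_i(y)$, so that $\rho_s=k_\alpha(D_s-d_i)n$. If $-a_j^Tn\ge c_A$, taking $o=p_i(y)$ in \eqref{eq:rL} gives $r_L(\cM(y),a_j)\le d_i$. Hence
\begin{equation*}
[b_L]_j\le\bigl[-k_\alpha(D_s-d_i)(1+a_j^Tn)\bigr]^+=0,
\end{equation*}
and so $a_j^T(v_*-\rho_s)\le0$. By (iii), $-n$ is a nonnegative combination of these $a_j$. Therefore $n^Tv_*\ge n^T\rho_s=k_\alpha(D_s-d_i)$.

{\it (d) Independence of far obstacles.}
Here $\rho_s=0$ and $\min\{D_B,R\}\le r_L\le D_B$. With $b_0=k_\alpha(D_B-D_s)$, this gives $\min\{b_0,\bar v_c\}\le[b_L]_j\le b_0$. Let $\nu_0$ be the projection of $v_c$ onto the fixed polyhedron $\{\nu:a_j^T\nu\le b_0\text{ for all }j\}$, which contains both $0$ and the feasible set. Then $|\nu_0|\le\bar v_c$, so $a_j^T\nu_0\le\min\{b_0,\bar v_c\}$ for all $j$. Thus $\nu_0$ is feasible, and $v_*=\nu_0$.

\subsection{Proof of Proposition \ref{prop:track}}

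{\it 1) An identity.}
Let $\Delta(s)=\diag((s+\lambda)^{\sigma_i})$. For complex $s$, $\eta$, and $u$, we claim that
\begin{multline}
s\eta=A_\eta\eta+B_\eta u\\
\Longrightarrow\quad F_\eta\eta+E_\eta u=\Delta(s)(C_\eta\eta+D_\eta u). \label{eq:id}
\end{multline}
For a row with $\sigma_i=0$, this is the definition. If $\sigma_i\ge1$, then $[D_\eta]_{i,:}=0$. Also $C_\eta A_\eta^kB_\eta=CA^{k+1}B$, because $A=ANN^T$. So $[C_\eta]_{i,:}(A_\eta+\lambda I)^kB_\eta$ vanishes for $k<\sigma_i-1$ and equals $[E_\eta]_{i,:}$ for $k=\sigma_i-1$. Now multiply $[C_\eta]_{i,:}\eta$ by $s+\lambda$ a total of $\sigma_i$ times, each time using $(s+\lambda)\eta=(A_\eta+\lambda I)\eta+B_\eta u$. This gives row $i$ of \eqref{eq:id}.

{\it 2) Existence of the gains.}
We use the Hautus tests \cite{Hespanha}. If $A_\eta\eta=s\eta$ and $C_\eta\eta=0$, then $x=N\eta$ satisfies $Ax=sx$ and $Cx=0$, so $\eta=0$. Thus $(A_\eta,C_\eta)$ is observable, and $L$ exists.

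Let $\operatorname{Re}s\ge0$. By \eqref{eq:rank1}, for any $f$ and $g$ there are $x$ and $u$ with $(sI-A)x-Bu=Nf-C^\dagger g$ and $Cx=0$. Writing $x=N\eta$ and multiplying by $N^T$ and by $C$, we obtain
\begin{equation*}
(sI-A_\eta)\eta-B_\eta u=f,\qquad C_\eta\eta+D_\eta u=g.
\end{equation*}
Since $\Delta(s)$ is invertible, \eqref{eq:id} shows that $F_\eta\eta+E_\eta u$ takes every value on the solutions of the first equation with $f=0$. By adding such a solution, we can solve the first equation for any $f$ with $F_\eta\eta+E_\eta u=0$. Then $u=-E_\eta^\dagger F_\eta\eta+Pu$, where $P=I-E_\eta^\dagger E_\eta$, and
\begin{equation*}
f=(sI-A_\eta+B_\eta E_\eta^\dagger F_\eta)\eta-B_\eta Pu.
\end{equation*}
As $f$ is arbitrary, $(A_\eta-B_\eta E_\eta^\dagger F_\eta,\,B_\eta P)$ is stabilizable. This is the existence of $K_0$.

{\it 3) The tracking estimate.}
The zero-input response of \eqref{eq:lti} decays exponentially. In the zero-state response, $\tilde\eta=0$ and $u=K\eta+Tv_*$. By \eqref{eq:gains}, $F_\eta\eta+E_\eta u=\diag(\lambda^{\sigma_i})v_*$. So, by \eqref{eq:id}, the transfer matrix from $v_*$ to $\tilde v$ is diagonal, with entries
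\begin{equation*}
\Bigl(\frac{\lambda}{s+\lambda}\Bigr)^{\sigma_i}-1=-s\sum_{k<\sigma_i}\frac{\lambda^k}{(s+\lambda)^{k+1}}.
\end{equation*}
With $H(t)=\diag\bigl(e^{-\lambda t}\sum_{k<\sigma_i}(\lambda t)^k/k!\bigr)$, the zero-state response is therefore
\begin{equation*}
-H(t)v_*(0)-\int_0^tH(t-\tau)\dot v_*(\tau)\,\mathrm d\tau.
\end{equation*}
Finally, $|H(t)|\le e^{-\lambda t}\sum_{k<\bar\sigma}(\lambda t)^k/k!$. This bound decays exponentially and has integral $\bar\sigma/\lambda=\gamma$ over $[0,\infty)$, which proves \eqref{eq:track}.

\subsection{Proof of Proposition \ref{prop:noise}}

By \eqref{eq:pi}, $\rho$ is a Lipschitz function of $v_c$, $\rho_s$, and the numbers $r_L(\cF,a_j)$. It suffices to treat $\rho_s$ and $r_L$.

{\it (a) Motion of the obstacles.}
Split the infimum in \eqref{eq:rL} by obstacle. In \eqref{eq:rhos} and \eqref{eq:rL}, the term for obstacle $i$ depends on $(y,t)$ only through $y-\delta_{o,i}(t)$. It is Lipschitz in this argument by the proof of Proposition \ref{prop:qp}(b), with $\varepsilon=D/2$.

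{\it (b) Range errors.}
Write $\delta=\bar\delta_m$ and $d=d(y,t)$. Since $|r_m-r_a|\le\delta$, the errors change $\underline r$ and $r_L$ by at most $\delta$. If $d\ge D_s-2\delta$, both values of $\rho_s$ have norm at most $3k_\alpha\delta$.

Otherwise, each direction $l$ that minimizes $r_m$ has $r_a\le d+2\delta<D_s$. Its ray therefore hits the nearest obstacle, whose outward normal at the nearest point we call $n$. By convexity, this obstacle lies in $\{o:n^T(y-o)\ge d\}$. Hence $-n^Tl\ge d/(d+2\delta)$, and $|l+n|^2\le8\delta/D$. The same bound holds for convex combinations of such $l$, and so for $\underline l$. The two values of $\rho_s$ thus differ by at most $k_\alpha\delta+k_\alpha D_s\sqrt{8\delta/D}$.

{\it (c) Measurability.}
We use two standard facts \cite[Cor.~14.34, Thm.~14.37, Exer.~14.12, Ex.~14.32]{RW}. First, if $g(\omega,l)$ is Borel and is lower semicontinuous in $l$ on a compact set, then its minimum over $l$ and its compact set of minimizers are Lebesgue measurable in $\omega$. Second, the convex hull of a measurable compact-valued map is measurable, as is the point of least norm of that hull.

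The obstacles are closed and move continuously, so $r_a$ is lower semicontinuous in $(y,l,t)$. By Assumption \ref{as:dist}, $r_m$ is then Borel and is lower semicontinuous in $l$. With $\omega=(t,x)$, the first fact gives the measurability of $\underline r$ and $r_L$, and the second gives that of $\underline l$.

\begin{thebibliography}{99}

\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' {\it IEEE Trans. Autom. Control}, vol. 62, pp. 3861--3876, 2017.

\bibitem{Source} S. Wu, T. Liu, J. Ding, Y. Li, T. Chai, and Z.-P. Jiang, ``Safety-critical output-feedback control of mobile robots with finite-range, set-valued obstacle measurements,'' arXiv:2611.36836, 2026.

\bibitem{JTP} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' {\it Math. Control Signals Syst.}, vol. 7, pp. 95--120, 1994.

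\bibitem{Survey} Z.-P. Jiang and T. Liu, ``Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications,'' arXiv:2612.33852, 2026.

\bibitem{Davis} C. Davis, ``Theory of positive linear dependence,'' {\it Amer. J. Math.}, vol. 76, pp. 733--746, 1954.

\bibitem{WuQP} S. Wu, T. Liu, M. Egerstedt, and Z.-P. Jiang, ``Quadratic programming for continuous control of safety-critical multiagent systems under uncertainty,'' {\it IEEE Trans. Autom. Control}, vol. 68, pp. 6664--6679, 2023.

\bibitem{WuReshape} S. Wu, T. Liu, Y. Hong, Z.-P. Jiang, and T. Chai, ``Feasible-set reshaping for constraint qualification in optimization-based control,'' arXiv:2512.12600, 2025.

\bibitem{WuBody} S. Wu, T. Liu, W. Zhang, J. Ding, Z.-P. Jiang, and T. Chai, ``Continuous safety-critical control of mobile robots with set-valued feedback in body-fixed coordinate frame,'' {\it IEEE Trans. Autom. Control}, doi:10.1109/TAC.2025.3614544.

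\bibitem{Hager} W. W. Hager, ``Lipschitz continuity for constrained processes,'' {\it SIAM J. Control Optim.}, vol. 17, pp. 321--338, 1979.

\bibitem{Yen} N. D. Yen, ``Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint,'' {\it Math. Oper. Res.}, vol. 20, pp. 695--708, 1995.

\bibitem{Molnar} T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, ``Model-free safety-critical control for robotic systems,'' {\it IEEE Robot. Autom. Lett.}, vol. 7, pp. 944--951, 2022.

\bibitem{DiGregorio} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Safe control of feedback-interconnected systems via singular perturbations,'' arXiv:2604.02132, 2026.

\bibitem{Falb} P. L. Falb and W. A. Wolovich, ``Decoupling in the design and synthesis of multivariable control systems,'' {\it IEEE Trans. Autom. Control}, vol. 12, pp. 651--659, 1967.

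\bibitem{Bemporad} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' {\it Automatica}, vol. 38, pp. 3--20, 2002.

\bibitem{Blanchini} F. Blanchini, ``Set invariance in control,'' {\it Automatica}, vol. 35, pp. 1747--1767, 1999.

\bibitem{Khalil} H. K. Khalil, {\it Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{Filippov} A. F. Filippov, {\it Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Hespanha} J. P. Hespanha, {\it Linear Systems Theory}, 2nd ed. Princeton Univ. Press, 2018.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, {\it Variational Analysis}. Springer, 1998.

\end{thebibliography}

\end{document}
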